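# From a Designed Initialisation, a Stochastic Bundle Method Trains Deep ReLU Networks to Interpolate Gaussian Inputs with 1+ε Parameters per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic bundle method BORAT assumes that a network can drive its training loss to zero. We ask how many parameters this takes. Consider a fully connected ReLU network with $P$ parameters and $L\ge2$ hidden layers of equal width, whose width and input dimension are at least a constant times $L^4\varepsilon^{-3}\log P$. We construct a data-independent initialisation, with a polynomially large output layer, from which BORAT fits arbitrary bounded labels on $(1-\varepsilon)P$ Gaussian inputs with high probability. For the squared loss and disjoint mini-batches within each bundle, convergence is linear for every bundle size and every learning rate. It takes polynomial time whenever the learning rate is at least inverse polynomial. With more than $P$ samples, almost every labelling is impossible to fit, so the threshold is sharp. We also study standard smooth activations such as tanh and GELU. At any depth, with hidden widths at least six, we show that the number of generic inputs on which all labels can be fitted equals $P$ up to a term linear in the number of neurons and the input dimension.

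## 1 Introduction

ALI-G (Berrada et al., 2020) and its bundle extension BORAT (Paren et al., 2022) replace a learning-rate schedule with the knowledge that the optimal loss is zero. This interpolation assumption is usually justified by saying that the network has far more parameters than there are samples. Paren et al. name small networks and large data sets as cases in which it may fail. Their convergence results require convexity or a restricted secant inequality, so they do not say where the failure begins for an actual network.

Counting dimensions gives a limit: $P$ parameters cannot fit more than $P$ arbitrary real labels. Two gaps separate this limit from the known positive results. The first concerns existence. Constructions of interpolating networks use about four parameters per sample for ReLU, and about two for smooth activations. The second concerns training. The best guarantees for gradient methods on deep networks lose further logarithmic factors. It was therefore possible that a network near the counting limit has no interpolating solution, or has none that a local method can find.

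We close both gaps for deep ReLU networks with Gaussian inputs. The optimiser is BORAT, applied to all the weights in their usual coordinates. The new ingredient is the starting point.

A local method can fit arbitrary labels if it starts where the output vanishes, the Jacobian has full row rank, and the output layer is large. The standard way to make the output vanish is to duplicate neurons with opposite signs. The two copies then have the same gradients up to sign, so half of their parameters are wasted. We instead arrange almost all the neurons so that their outputs add up to sawtooth functions. A sawtooth built from $K$ neurons in one layer can also be computed by about $2\sqrt K$ neurons in two layers. A small part of the network can therefore cancel the output of all the rest, whose gradients remain independent.

**Contributions**

- For ReLU networks with at least two hidden layers, under the size condition in the abstract, we construct a zero-output initialisation whose Jacobian has full row rank on $(1-\varepsilon)P$ Gaussian inputs.
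- From this point, with its output layer rescaled, we prove linear convergence of BORAT on the squared loss. Each cut uses a new mini-batch, disjoint from the others in its bundle. There is no upper bound on the learning rate.
- For smooth activations such as tanh and GELU, we determine the interpolation capacity on generic inputs up to a term linear in the number of neurons and the input dimension. This is an existence result, and it covers networks with one hidden layer.

## 2 Preliminaries

**Network.** A network with activation $\sigma$, input dimension $m_0=d$ and hidden widths $m_1,\dots,m_L$ computes
$$h^0=x,\qquad z^l=W^lh^{l-1}+c^l,\qquad h^l=\sigma(z^l),\qquad F(x;w)=z^{L+1}\in\mathbb R .$$
The vector $w\in\mathbb R^P$ collects all weights and biases, so
$$P=\sum_{l=1}^L m_l(m_{l-1}+1)+m_L+1 .$$
Unless stated otherwise, $\sigma(u)=u_+=\max\{u,0\}$, $L\ge2$, and all hidden widths equal $m$.

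**Loss Function.** The residual on sample $i$ is $r_i(w)=F(x_i;w)-y_i$. For a mini-batch $I\subseteq[n]$ we write
$$\ell_I(w)=\frac1{2|I|}\sum_{i\in I}r_i(w)^2,\qquad f=\ell_{[n]} .$$
A vector $w$ *interpolates* if $f(w)=0$.

**The BORAT Update.** Fix a bundle size $N\ge2$, a batch size $q$ with $(N-1)q\le n$, and a learning rate $\eta>0$. At iteration $t$, draw disjoint mini-batches $I_1,\dots,I_{N-1}$ of size $q$, uniformly and independently of the past. Set $\hat w^1=w_t$. For $j=1,\dots,N-1$, define
$$M_j(w)=\max\Big\{0,\ \max_{j'\le j}\big[\ell_{I_{j'}}(\hat w^{j'})+\nabla\ell_{I_{j'}}(\hat w^{j'})^\top(w-\hat w^{j'})\big]\Big\},$$
$$\hat w^{j+1}=\operatorname*{argmin}_w\ \big\{\|w-w_t\|^2+2\eta M_j(w)\big\}. \tag{1}$$
Then set $w_{t+1}=\hat w^N$. This is the method of Paren et al. without momentum or projection, with sampling without replacement inside each bundle. The case $N=2$ is ALI-G.

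**Notation.** Vector norms are Euclidean and matrix norms are operator norms. For a matrix $J$ with $n$ rows, $s_{\min}(J)=\min_{\|u\|=1}\|J^\top u\|$.

## 3 The Initialisation

### 3.1 Sawtooth Functions

For an even integer $r\ge2$, let $S_r$ vanish outside $[0,1]$, take the value $i\bmod 2$ at $i/r$ for $0\le i\le r$, and be linear between these points. Then
$$S_r(u)=\sum_{i=0}^r a_{r,i}\,(u-i/r)_+, \tag{2}$$
where $a_{r,0}=a_{r,r}=r$ and $a_{r,i}=2r(-1)^i$ for $0<i<r$. For $u\in[0,1]$ we also have
$$S_r(u)=r\big((u+1)_+-1\big)+\sum_{i=1}^{r-1}a_{r,i}\,(u-i/r)_+ . \tag{3}$$
The second form has no kink at $0$ or $1$.

For even $k$,
$$S_k(S_k(u))=S_{k^2}(u)\qquad\text{for all }u\in\mathbb R. \tag{4}$$
Indeed, both sides vanish outside $[0,1]$, equal $i\bmod2$ at $i/k^2$, and are linear in between.

### 3.2 A Network with Zero Output

Fix an integer $B\ge1$ and an even integer $k\ge2$, and put $K=k^2$. Reserve $LB$ input coordinates and call them $\xi_{l,j}$, for $l\in[L]$ and $j\in[B]$. Let $x'$ be the vector of the other $d-LB$ coordinates.

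We define parameters $w^\circ$ through five kinds of neuron. Every weight not mentioned is zero.

1. **Copy neurons.** Each hidden layer contains $\xi_+$ and $(-\xi)_+$ for each reserved coordinate $\xi$. The next layer reads $\xi$ as their difference.

2. **Main neurons.** Layer $l$ contains $(\xi_{l,j}-i/K)_+$ for $j\in[B]$ and $0\le i\le K$.

3. **Cancelling neurons.** For each reserved $\xi$, layer 1 contains $(\xi-i/k)_+$ for $0\le i\le k$. Layer 2 reads $S_k(\xi)$ from these by (2). It contains $(S_k(\xi)+1)_+$ and $(S_k(\xi)-i/k)_+$ for $0<i<k$.

4. **Accumulators.** Define
$$C_l=\sum_{j}S_K(\xi_{l,j})-\mathbf 1\{l=2\}\sum_{l',j}S_k(S_k(\xi_{l',j})).$$
We read the first sum from the main neurons of layer $l$ by (2), and the second from the cancelling neurons of layer 2 by (3). Each layer $l\ge2$ contains one neuron with pre-activation
$$LB+1+C_1+\dots+C_{l-1}.$$
For $l\ge3$ this is computed as the previous accumulator plus $C_{l-1}$. It is at least 1, so the ReLU leaves it unchanged.

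5. **Spare neurons.** All remaining neurons have bias 1.

The output is the last accumulator plus $C_L-(LB+1)$. By (4),
$$F(x;w^\circ)=C_1+\dots+C_L=0\qquad\text{for every }x. \tag{5}$$
The construction fits in width $m$ if
$$B(k^2+1)+LB(k+3)+1\le m. \tag{6}$$

### 3.3 Summary of the Initialisation

Given $\varepsilon\in(0,1)$, set
$$B=\lceil C_*L^2\varepsilon^{-1}\log P\rceil,$$
where $C_*$ is an absolute constant fixed in Appendix A. Let $k$ be the largest even integer satisfying (6). The initialisation $w_0$ is $w^\circ$ with the weights and bias of the output layer multiplied by $P^{54}$. It depends only on $d,m,L$ and $\varepsilon$.

## 4 Justification and Analysis

**Theorem 1 (ReLU Networks).** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, and consider a ReLU network with $L\ge2$ hidden layers of width $m$, where*
$$\min\{m,d\}\ge CL^4\varepsilon^{-3}\log P .$$
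*Let $n\le(1-\varepsilon)P$, and let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_d)$ vectors. With probability at least $1-3/P$ over the inputs, the following holds for all $y\in[-1,1]^n$, all $N\ge2$ and $q\ge1$ with $(N-1)q\le n$, and all $\eta>0$.*

*With probability at least $1-2/P$ over the mini-batches, the iteration (1) started at $w_0$ converges to an interpolating vector, and*
$$f(w_t)\le P^{19}\exp\!\big(-\min\{1,\eta\}\,t/P^{18}\big)\qquad\text{for all }t\ge0 .$$

The labels may depend on the inputs. The exponents do not depend on the depth, and we have not optimised them. For $N=2$ and $\eta\le P^{-121}$, the updates coincide with those of SGD, so the theorem also covers SGD and gradient descent with such a step size.

The ratio of samples to parameters cannot be improved, by the usual dimension count.

**Proposition 1 (Converse).** *Fix any $n>P$ inputs. For a ReLU network, $\inf_w f(w)>0$ for almost every $y\in\mathbb R^n$. For a continuously differentiable activation, almost every $y$ has no interpolating vector.*

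Theorem 1 follows from three propositions. The first two concern the network and use the hypotheses of the theorem.

**Proposition 2 (Conditioning).** *Let $J^\circ$ have as its rows the gradients of $F(x_i;\cdot)$ at $w^\circ$ with respect to $W^1,\dots,W^L$. With probability at least $1-1/P$, we have $s_{\min}(J^\circ)\ge P^{-2}$.*

**Proposition 3 (Near-Linearity).** *Let $\rho=P^{-31}$. With probability at least $1-2/P$, each $F(x_i;\cdot)$ is continuously differentiable on the ball $\|w-w^\circ\|\le\rho$, and on this ball*
$$\|\nabla F(x_i;w)\|\le4P^6,\qquad\|\nabla F(x_i;w)-\nabla F(x_i;w^\circ)\|\le6P^9\rho .$$

The third concerns the optimiser. The loss is not convex, so a cut may exclude an interpolating point. We show that all the cuts in a bundle are nevertheless non-positive at a common nearby point. This is what removes the upper bound on $\eta$.

**Proposition 4 (Local Convergence).** *Let $r_1,\dots,r_n$ be continuously differentiable on the ball $\|w-w_0\|\le\rho$, and let $J$ have rows $\nabla r_i(w_0)$. Suppose that $s_{\min}(J)\ge s>0$ and that, on the ball,*
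$$\|\nabla r_i(w)\|\le G,\qquad \|\nabla r_i(w)-\nabla r_i(w_0)\|\le\zeta .$$
*Define*
$$\gamma=\frac{s^2}{8nG^2},\qquad\kappa=\frac{\zeta\sqrt n}{s},\qquad\tau=\min\{1,\eta G^2\},$$
*and assume $81\kappa\le\gamma$. For $p\in(0,1)$, with probability at least*
$$1-p-\frac{31\|r(w_0)\|}{s\gamma\rho},$$
*the iterates of (1) stay in the ball, converge, and satisfy*
$$f(w_t)\le\frac{f(w_0)}{8\gamma p}\,e^{-\gamma\tau t}\qquad\text{for all }t .$$

For smooth activations, a different cancellation gives an existence result with a smaller deficit and weaker assumptions on the inputs. Call $\sigma\in C^\infty(\mathbb R)$ *admissible* if, for every $K\ge4$, there is a point $b_K$ with
$$\sigma^{(K)}(b_K)=0,\qquad\sigma^{(r)}(b_K)\ne0\quad(2\le r<K).$$
Appendix E shows that the logistic function, tanh, erf, arctan, softplus, SiLU and GELU are admissible.

**Theorem 2 (Smooth Networks).** *Let $\sigma$ be admissible, $L\ge1$ and $m_1,\dots,m_L\ge6$. Put*
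$$Q_1=(d-1)(m_1-5),\qquad Q_2=\sum_{l=2}^L(m_{l-1}-5)(m_l-5).$$

*(a) If $n\le Q_1+Q_2$, then for almost every $(x_1,\dots,x_n)$, every $y\in\mathbb R^n$ can be interpolated. Moreover,*
$$Q_1+Q_2\ge P-5d-11\sum_{l=1}^Lm_l .$$

*(b) If $n\le Q_2$, then every $y$ can be interpolated on any distinct inputs.*

## 5 Related Work

**Bundle Methods for Interpolation.** Truncated and bundle models were studied by Asi and Duchi (2019), Berrada et al. (2020) and Paren et al. (2022). The non-convex guarantee of Paren et al. uses one mini-batch for the whole bundle and requires a small learning rate. Proposition 4 has neither restriction, but assumes local near-linearity.

**Memory Capacity.** Baum (1988) fitted binary labels with about $n/d$ threshold units. For real labels, Bubeck et al. (2020) use $4\lceil n/d\rceil$ ReLUs in one hidden layer. Yun et al. (2019) use about $4n$ weights between two hidden ReLU layers, and obtain capacity proportional to the number of weights at greater depth. Vershynin (2020a) treats general widths up to logarithmic factors.

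For smooth activations and one hidden layer, Zhang et al. (2021) and Madden and Thrampoulidis (2024) reach about $md/2$ samples. Madden (2024) finds the order of the number of neurons needed by deep smooth networks. To our knowledge, capacity $(1-o(1))P$ for real labels was not known for any of these architectures. With finitely many classes, far fewer parameters can suffice (Vardi et al., 2022), because the dimension count does not apply.

**Training with Few Parameters.** Early guarantees required widths polynomial in $n$ (Du et al., 2019; Allen-Zhu et al., 2019). Daniely (2020) and Montanari and Zhong (2022) come within logarithmic factors of the counting limit for one hidden layer. Kawaguchi and Huang (2019) do so for deep networks whose last hidden layer has width of order $n$.

The closest result is that of Bombari et al. (2022). For smooth activations, they show that gradient descent interpolates when the product of the last two hidden widths exceeds $n$ by a polylogarithmic factor. Their initialisation is random and their input distributions are more general than ours. Theorem 1 treats ReLU, uses the weights of every layer, and locates the threshold.

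Montanari and Subag (2023, 2024) study the analogous question for Gaussian random equations. For homogeneous polynomials in $P$ variables, they solve $P-O(\sqrt{P\log P})$ equations in polynomial time.

**Techniques.** Several ingredients are borrowed. Scaling a model with zero initial output is the lazy training of Chizat et al. (2019). Composition of sawtooth functions is the depth-separation idea of Telgarsky (2016). Our distance estimate follows the approach of Vershynin (2020b) to random tensors. Martingale arguments that keep SGD near its starting point appear in Oymak and Soltanolkotabi (2019). Extracting monomials from neurons by finite differences is classical (Pinkus, 1999). The new step is to cancel the output while retaining almost all of the rank.

## 6 Discussion

In the setting of Theorem 1, the interpolation assumption holds essentially as soon as the network has more parameters than samples, and BORAT finds an interpolating solution without tuning its learning rate. Having a solution and being able to reach one from a suitable fixed starting point have the same asymptotic threshold.

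The result has clear limits. The initialisation is designed, its output layer is very large, and training stays in the lazy regime. The polynomial bounds are far from practical, and nothing is claimed about generalisation. We do not know whether the same threshold holds from a standard random initialisation. ReLU networks with one hidden layer are also not covered, since identity (4) needs two layers.

---

## Appendix A. Proof of Proposition 2

Throughout Appendices A, B and D, the constant $C$ is large compared with $C_*$. In particular, $P$ and $\varepsilon P$ exceed any absolute constant that we need.

### A.1 Tangent Features

For $l\in[L]$ and $j\in[B]$, define
$$\phi^l_{j,i}=\sqrt K\,\mathbf 1\{(i-1)/K<\xi_{l,j}\le i/K\}\qquad(1\le i\le K),$$
$$\psi^l_{j,i}=\sqrt K\,(1-|K\xi_{l,j}-i|)_+\qquad(1\le i<K).$$
Put $\psi^0=x'$ and
$$\Phi(x)=\big(\phi^l\otimes\psi^{l-1}\big)_{l=1}^L\in\mathbb R^Q,\qquad Q=BK(d-LB)+(L-1)B^2K(K-1).$$
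For $l\ge1$, each coordinate $\xi_{l,j}$ contributes at most $K$ to $\|\phi^l\|^2$ and at most $K$ to $\|\psi^l\|^2$. Both squared norms are therefore at most $BK\le m$.

**Lemma 1.** *The construction is well defined, and $Q\ge(1-\varepsilon/2)P$.*

*Proof.* For large $C$, each of $8L\sqrt{B/m}$, $LB/d$ and $4/m$ is at most $\varepsilon/8$, and $k=2$ satisfies (6). The chosen $k$ is maximal, so $k+2$ violates (6). Hence
$$m-B(K-1)<B(4k+6)+LB(k+5)+1\le8LBk\le8L\sqrt{Bm}.$$
It follows that $Q\ge(1-\varepsilon/8)^2P'$, where $P'=md+(L-1)m^2$. Also
$$P-P'\le(L+2)m\le4P'/m .$$
Thus $Q\ge(1-\varepsilon/8)^3P\ge(1-\varepsilon/2)P$. ∎

**Lemma 2.** *There is a fixed matrix $H$ with $\|H\|\le8K$ such that, for almost every $x$,*
$$\Phi(x)=H\,\nabla_{W^1,\dots,W^L}F(x;w^\circ).$$

*Proof.* A main neuron feeds only the next accumulator, or the output. The accumulators are active and are linked by unit weights. The derivative of $F$ with respect to the pre-activation of main neuron $(l,j,i)$ is therefore
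$$a_{K,i}\,\mathbf 1\{\xi_{l,j}>i/K\}.$$
The gradient with respect to its incoming weights contains the product of this quantity with every coordinate of $x'$ if $l=1$, and with every $(\xi_{l-1,j'}-i'/K)_+$ if $l\ge2$.

To obtain $\phi^l$ from the first factor, divide by $a_{K,i}$, take first differences in $i$, and multiply by $\sqrt K$. This map has norm at most $2/\sqrt K$. For $l\ge2$, to obtain $\psi^{l-1}$ from the second factor, take second differences in $i'$ and multiply by $K^{3/2}$. This map has norm at most $4K^{3/2}$. For $l=1$ use the identity.

The tensor products of these maps have norm at most $8K$, and different layers use disjoint weights. ∎

**Lemma 3.** *For $x\sim\mathcal N(0,I_d)$, we have $\mathbb E[\Phi\Phi^\top]\succeq I/900$.*

*Proof.* Let $g$ vanish outside $[0,1]$, and let $\xi$ be standard normal. The interval has probability below $1/2$, so Cauchy–Schwarz gives $(\mathbb Eg(\xi))^2\le\frac12\mathbb Eg(\xi)^2$. The density exceeds $1/5$ on the interval. Hence
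$$\operatorname{Var}g(\xi)\ge\tfrac1{10}\int_0^1g^2 .$$
If $g$ is a combination of the scaled indicators with coefficient vector $v$, the integral equals $\|v\|^2$. For the scaled hat functions, with $v_0=v_K=0$, it equals
$$\tfrac13\sum_{i=1}^K(v_{i-1}^2+v_{i-1}v_i+v_i^2)\ge\tfrac13\|v\|^2 .$$
The input coordinates are independent, so every $\phi^l$ and $\psi^l$, including $\psi^0$, has covariance at least $I/30$.

Write $X_0=x'$ and $X_l=(\xi_{l,j})_j$. These groups are independent. A linear functional of $\Phi$ has the form
$$\sum_l(\phi^l)^\top A_l\psi^{l-1}=\sum_lT_l+T',$$
where
$$T_l=(\phi^l-\mathbb E\phi^l)^\top A_l(\psi^{l-1}-\mathbb E\psi^{l-1})$$
and $T'$ is a sum of functions of single groups.

Integrating $T_l$ over either $X_l$ or $X_{l-1}$ gives zero. The $T_l$ are therefore orthogonal to each other and to $T'$. Finally,
$$\mathbb ET_l^2=\operatorname{tr}\big(A_l^\top\operatorname{Cov}(\phi^l)A_l\operatorname{Cov}(\psi^{l-1})\big)\ge\|A_l\|_F^2/900 .$$
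Summing over $l$ proves the lemma. ∎

### A.2 Distance to a Subspace

We use the following standard consequence of the convex distance inequality (Talagrand, 1995). Let $g$ be a convex, $\Lambda$-Lipschitz function of independent random vectors, each taking values in a set of diameter at most $D$. Then
$$\Pr(|g-\operatorname{med}g|\ge u)\le4\exp\!\big(-u^2/(4\Lambda^2D^2)\big). \tag{7}$$
By Gaussian concentration, (7) also holds with $D=1$ for every $\Lambda$-Lipschitz function of a standard Gaussian vector (Ledoux, 2001).

**Lemma 4.** *Let $\Pi$ be a fixed orthogonal projection in $\mathbb R^Q$ of rank at least $\varepsilon P/2$. Then*
$$\Pr(\|\Pi\Phi(x)\|<1)\le4(L+1)P^{-4}.$$

*Proof.* For $0\le l\le L+1$, let
$$Y_l=\mathbb E\big[\|\Pi\Phi\|^2\mid X_l,\dots,X_L\big]^{1/2}.$$
Then $Y_0=\|\Pi\Phi\|$, and Lemma 3 gives $Y_{L+1}^2\ge\varepsilon P/1800$. Put $\bar m=\max\{m,d\}$.

Fix $1\le l\le L$ and condition on $X_{l+1},\dots,X_L$. Treat $(\phi^l,\psi^l)$ as a free Euclidean variable. The vector $\Phi$ is affine in this variable, so $Y_l$ is convex in it. A change $(\delta\phi,\delta\psi)$ alters $Y_l$ by at most
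$$\Big(\|\delta\phi\|^2\,\mathbb E\|\psi^{l-1}\|^2+\|\delta\psi\|^2\|\phi^{l+1}\|^2\Big)^{1/2},$$
with the second term absent when $l=L$. Thus $Y_l$ is $\sqrt{\bar m}$-Lipschitz. Its argument consists of $B$ independent blocks, each in a set of diameter at most $\sqrt{8K}$. For $l=0$, the function $Y_0$ is $\sqrt m$-Lipschitz in the Gaussian vector $x'$.

In both cases, (7) bounds the conditional tails by $4e^{-u^2/v^2}$, where
$$v^2=32K\bar m\le32P/B .$$
The last inequality uses $BK\le m$ and $m\bar m\le P$.

Integrating the tail bound shows that the conditional median of $Y_l$ is within $2v$ of its conditional $L^2$ norm, which is $Y_{l+1}$. Taking $u=2v\sqrt{\log P}$ gives
$$\Pr\big(Y_l<Y_{l+1}-4v\sqrt{\log P}\big)\le4P^{-4}.$$
Outside an event of probability $4(L+1)P^{-4}$, we conclude that
$$Y_0\ge\sqrt{\varepsilon P/1800}-4(L+1)v\sqrt{\log P}\ge\sqrt{\varepsilon P}\Big(\frac1{43}-\frac{34}{\sqrt{C_*}}\Big).$$
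Choose $C_*$ so that the bracket is at least $1/100$. Then $Y_0\ge1$. ∎

### A.3 The Smallest Singular Value

By Lemma 1, $Q-n\ge\varepsilon P/2$. Condition on all inputs except $x_i$, and apply Lemma 4 to the orthogonal complement of their feature vectors. By a union bound, with probability at least
$$1-4n(L+1)P^{-4}\ge1-1/P,$$
every $\Phi(x_i)$ is at distance at least 1 from the span of the others.

A unit vector $u\in\mathbb R^n$ has a coordinate of magnitude at least $n^{-1/2}$. On this event, therefore, $\|\sum_iu_i\Phi(x_i)\|\ge n^{-1/2}$. Lemma 2 and $K\le m\le\sqrt P$ give
$$s_{\min}(J^\circ)\ge\frac1{8K\sqrt n}\ge P^{-2}. \qquad ∎$$

## Appendix B. Proof of Proposition 3

**Distance from the kinks.** Consider the event that, in every sample, all coordinates have magnitude at most $P$ and all reserved coordinates are at distance at least $P^{-3}$ from the grid $\{i/K:0\le i\le K\}$. It fails with probability at most
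$$2nd\,e^{-P^2/2}+nLB(K+1)P^{-3}\le2/P .$$
Assume that it holds, and fix one sample.

Every hidden pre-activation at $w^\circ$ has magnitude at least $P^{-3}$. This is immediate except for the neurons $(S_k(\xi)-i/k)_+$ with $0<i<k$. If $\xi\notin[0,1]$, their pre-activations have magnitude at least $1/k$. Inside $[0,1]$, the map $S_k$ sends each grid cell linearly onto an interval between consecutive multiples of $1/k$, so the magnitude is at least $kP^{-3}$.

**A linear system.** Freeze the activation pattern at $w^\circ$, and encode it in a diagonal $0$–$1$ matrix $\mathcal D$. Stack the pre-activations as $z=(z^1,\dots,z^{L+1})$. The frozen network satisfies
$$z=\mathcal W\mathcal Dz+e,$$
where $\mathcal W$ has $W^2,\dots,W^{L+1}$ below its block diagonal and $e=(W^1x+c^1,c^2,\dots,c^{L+1})$. Put $R=(I-\mathcal W\mathcal D)^{-1}$.

An entry of $R$ is a sum of products of weights along paths through active neurons. At $w^\circ$, exactly one neuron of each copy pair is active, and the copy and accumulator chains have weights of magnitude 1. There are two places where paths can branch and meet again:

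- From a copy neuron, they pass through at most $K+1$ main neurons, whose outgoing weights have magnitude at most $2K$.
- From a cancelling neuron in layer 1, they pass through at most $k$ cancelling neurons in layer 2, and each contributes at most $4k^2$.

Every entry of $R$ therefore has magnitude at most $2K(K+1)\le2P$. The matrix has at most $P$ rows. With $\Gamma=P^3$, we have at $w^\circ$
$$\|R\|\le\Gamma,\qquad\|(h^l,1)\|\le\Gamma\quad(0\le l\le L),$$
where the second bound holds because each entry of $h^l$ has magnitude at most $P+1$.

**Perturbation.** Let primes denote the frozen network at a point $w$ with $\|w-w^\circ\|\le\rho$. Since $\Gamma\rho\le1/2$, the resolvent identity gives
$$\|R'\|\le2\Gamma,\qquad\|R'-R\|\le2\Gamma^2\rho .$$
Moreover,
$$z'-z=R'\big[(\mathcal W'-\mathcal W)\mathcal Dz+e'-e\big].$$
Block $l$ of the bracket is the change in $(W^l,c^l)$ applied to $(h^{l-1},1)$. Hence
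$$\|z'-z\|\le2\Gamma^2\rho<P^{-3}.$$
No hidden pre-activation changes sign. The frozen network thus agrees with the true network on a neighbourhood of the ball, which proves differentiability.

The gradient with respect to $(W^l,c^l)$ is the outer product of block $l$ of the last row of $R'$ with $((h^{l-1})',1)$. The full gradient has norm at most $2\Gamma\cdot2\Gamma=4P^6$. It differs from its value at $w^\circ$ by at most
$$2\Gamma^2\rho\cdot2\Gamma+\Gamma\cdot2\Gamma^2\rho=6P^9\rho. \qquad ∎$$

## Appendix C. Proof of Proposition 4

Let $J^+$ be the pseudoinverse of $J$, and define
$$V(w)=\|J^+r(w)\|,\qquad V_t=V(w_t).$$
Since $JJ^+=I$,
$$|r_i(w)|\le GV(w),\qquad\|r(w)\|\ge sV(w). \tag{8}$$
Also $s\le G$, so $\gamma\le1/8$ and $\kappa\le1/10$.

### C.1 One Iteration

Suppose that
$$\|w_t-w_0\|+2V_t\le\rho. \tag{9}$$
Let $v=w_t-J^+r(w_t)$, so that $\|v-w_t\|=V_t$. For every $w$ in the ball, the bound on the variation of the gradients gives
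$$\|r(w)-J(w-v)\|_\infty\le\zeta\|w-w_t\|. \tag{10}$$
Consequently,
$$V(w)\le\|w-v\|+\kappa\|w-w_t\|. \tag{11}$$

**Lemma 5.** *Under (9), $\|\hat w^j-w_t\|\le2V_t$ for all $j\le N$. There is also a point $v'$ with $\|v'-v\|\le10\kappa V_t$ and $M_{N-1}(v')=0$.*

*Proof.* The distance bound holds for $\hat w^1$. Assume it for $\hat w^1,\dots,\hat w^j$, where $j<N$. These points lie in the ball. Consider the linear equations
$$r_i(\hat w^{j'})+\nabla r_i(\hat w^{j'})^\top(w-\hat w^{j'})=0,\qquad i\in I_{j'},\ j'\le j. \tag{12}$$
At $w=v$, each left side has magnitude at most $2\zeta V_t+3\zeta V_t$, by (10) and $\|v-\hat w^{j'}\|\le3V_t$.

The batches are disjoint, so the matrix of (12) is within $\zeta\sqrt n$ of a matrix formed from distinct rows of $J$. Its smallest singular value is at least $s/2$. Thus (12) has a solution $v'$ with
$$\|v'-v\|\le(2/s)\cdot5\zeta V_t\sqrt n=10\kappa V_t .$$
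At $v'$, cut $j'$ equals $-\ell_{I_{j'}}(\hat w^{j'})\le0$. Hence $M_j(v')=0$. Comparing $\hat w^{j+1}$ with $v'$ in (1), and using $M_j\ge0$, gives
$$\|\hat w^{j+1}-w_t\|\le\|v'-w_t\|\le2V_t .$$
This completes the induction. The case $j=N-1$ supplies the required point. ∎

Let $\lambda_t=\|w_{t+1}-w_t\|$. By optimality in (1), the step is $-\eta$ times a convex combination of the cut gradients and zero. By (8) and Lemma 5, each cut gradient has norm at most $3G^2V_t$. Together with $\lambda_t\le2V_t$, this gives
$$\lambda_t\le3\tau V_t. \tag{13}$$

Let $\Delta$ be the minimum value in (1) for $j=N-1$. Strong convexity and $M_{N-1}(v')=0$ give
$$\|w_{t+1}-v'\|^2\le\|w_t-v'\|^2-\Delta .$$
Replacing $v'$ by $v$ changes the difference of the squared distances by $2(w_{t+1}-w_t)^\top(v'-v)$. Therefore
$$\|w_{t+1}-v\|^2\le V_t^2-\Delta+20\kappa V_t\lambda_t .$$
Now square (11), and use $\|w_{t+1}-v\|\le3V_t$, $\kappa\lambda_t\le V_t$ and (13). We obtain
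$$V_{t+1}^2\le V_t^2-\Delta+27\kappa V_t\lambda_t\le V_t^2-\Delta+\gamma\tau V_t^2. \tag{14}$$

It remains to bound $\Delta$ from below. Write $\ell=\ell_{I_1}(w_t)$ and $g=\nabla\ell_{I_1}(w_t)$, so that $\|g\|^2\le2G^2\ell$. Since $M_{N-1}\ge M_1$, the value $\Delta$ is at least the minimum in (1) for $j=1$. That minimum equals $2\eta\ell-\eta^2\|g\|^2$ if $\eta\|g\|^2\le\ell$, and $\ell^2/\|g\|^2$ otherwise. In both cases,
$$\Delta\ge\frac{\tau\ell}{2G^2}.$$
By (8), the conditional mean of $\ell$ is $f(w_t)\ge s^2V_t^2/(2n)$. The conditional mean of $\Delta$ is thus at least $2\gamma\tau V_t^2$. By (14), whenever (9) holds,
$$\mathbb E[V_{t+1}^2\mid w_0,\dots,w_t]\le(1-\gamma\tau)V_t^2. \tag{15}$$

### C.2 Staying in the Ball

Let $T$ be the first time that (9) fails. By (15),
$$(1-\gamma\tau)^{-t}\,V_t^2\,\mathbf 1\{t\le T\}$$
is a non-negative supermartingale. Let $\Lambda=\sum_{t<T}\lambda_t$. By (13) and Jensen's inequality,
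$$\mathbb E\Lambda\le3\tau V_0\sum_{t\ge0}(1-\gamma\tau)^{t/2}\le6V_0/\gamma .$$

The function $V$ is $(1+\kappa)$-Lipschitz on the ball. If $T<\infty$, then $w_T$ is still in the ball, and
$$\rho<\|w_T-w_0\|+2V_T\le5\Lambda+2V_0 .$$
Markov's inequality gives $\Pr(T<\infty)\le31V_0/(\gamma\rho)$.

By the maximal inequality for non-negative supermartingales, with probability at least $1-p$ we have $V_t^2\le V_0^2e^{-\gamma\tau t}/p$ for all $t\le T$. If also $T=\infty$, then (8) gives
$$f(w_t)\le\frac{G^2V_t^2}2\le\frac{G^2\|r(w_0)\|^2}{2s^2p}\,e^{-\gamma\tau t}=\frac{f(w_0)}{8\gamma p}\,e^{-\gamma\tau t}.$$
The iterates converge because $\Lambda$ is almost surely finite. Finally, $V_0\le\|r(w_0)\|/s$ gives the stated probability. ∎

## Appendix D. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Work on the events of Propositions 2 and 3. They have joint probability at least $1-3/P$ and do not involve the labels.

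Put $Z=P^{54}$. Let $E$ be the diagonal map that divides the output-layer coordinates by $Z$ and fixes the others. Then
$$F(x;w_0+u)=Z\,F(x;w^\circ+Eu).$$
Since $\|E\|\le1$ and $E$ fixes the hidden weights, the bounds required in Proposition 4 hold with
$$\rho=P^{-31},\qquad s=ZP^{-2},\qquad G=4ZP^6,\qquad\zeta=6ZP^9\rho .$$
For large $P$,
$$\gamma=\frac1{128nP^{16}}\ge P^{-18},\qquad81\kappa\le486P^{-19.5}\le\gamma .$$
By (5), $r(w_0)=-y$. Hence $f(w_0)\le1/2$ and
$$\frac{31\|r(w_0)\|}{s\gamma\rho}\le31P^{-2.5}\le1/P .$$
Apply Proposition 4 with $p=1/P$. Since $G\ge1$, we have $\tau\ge\min\{1,\eta\}$, and the stated rate follows. The limit interpolates by continuity. ∎

For the remark on SGD, note that $\eta\le P^{-121}$ implies $\eta\le1/(2G^2)$. Then $\eta\|g\|^2\le\ell$ throughout the ball, and the update for $N=2$ is $w_t-\eta g$.

**Proof of Proposition 1.** For ReLU, the map $w\mapsto(F(x_i;w))_{i\le n}$ is semialgebraic. Its image, and the closure of its image, have dimension at most $P$ (Bochnak et al., 1998, Section 2.8). That closure is exactly the set of labels with $\inf f=0$, and it is a null set when $n>P$. For a continuously differentiable activation, the map is locally Lipschitz, so its image is a null set. ∎

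## Appendix E. Smooth Activations

### E.1 Admissibility

**Lemma 6.** *Let $\sigma\in C^\infty(\mathbb R)$. Suppose that, for each $r\ge2$, the derivative $\sigma^{(r)}$ tends to zero at $\pm\infty$ and is non-zero for all large arguments. Then $\sigma$ is admissible.*

*Proof.* Let $b_r$ be the largest zero of $\sigma^{(r)}$, or $-\infty$ if there is none. The function $\sigma''$ has an extremum, so $b_3$ is finite. If $b_r$ is finite, Rolle's theorem on $[b_r,\infty)$ gives $b_{r+1}>b_r$. Thus $b_K$ lies beyond every zero of $\sigma^{(r)}$ for $2\le r<K$. ∎

The hypotheses hold for the activations listed in Section 4. For erf and GELU, these derivatives are non-zero polynomials times a Gaussian. For arctan they are rational functions. For the logistic function, softplus and tanh, they are non-zero polynomials in a logistic function that vanish at its two limits. For SiLU they decay at both ends and equal $(-1)^{r+1}(u-r+o(1))e^{-u}$ as $u\to\infty$.

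### E.2 Proof of Theorem 2

**One layer.** Fix $K\ge4$ and write $b=b_K$. For $v\in\mathbb R^K$, let
$$g(s;v)=\sigma\Big(b+\sum_{r=1}^Kv_rs^r\Big).$$
For $\delta\ne0$, take $K+1$ neurons with outputs $g(i\delta;v)$, $0\le i\le K$. For $1\le r\le K$, the quantity
$$\Psi_r(\delta,v)=\frac1{r!\,\delta^r}\sum_{i=0}^r(-1)^{r-i}\binom ri g(i\delta;v)$$
is a linear combination of their outputs. It has the integral form
$$\Psi_r(\delta,v)=\frac1{r!}\int_{[0,1]^r}(\partial_s^rg)\big(\delta(u_1+\dots+u_r);v\big)\,du .$$
It therefore extends smoothly to $\delta=0$, where it is the Taylor coefficient of $s^r$ in $g$.

At $\delta=0$ and $v=(\xi,0,\dots,0)$, for every $\xi$ and $2\le\beta\le K-2$,
$$\Psi_r=\frac{\sigma^{(r)}(b)}{r!}\xi^r,\qquad\Psi_K=0,\qquad\frac{\partial\Psi_K}{\partial v_{K-\beta}}=\frac{\sigma^{(\beta+1)}(b)}{\beta!}\xi^\beta. \tag{16}$$
The last coefficient is non-zero. For $2\le r<K$, put $U_r=r!\,\Psi_r/\sigma^{(r)}(b)$. At the point considered, $U_r=\xi^r$.

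One further neuron acts as an accumulator. Choose $b_*$ with $\sigma'(b_*)\ne0$, and set
$$\chi(\delta,a)=\frac{\sigma(b_*+\delta a)-\sigma(b_*)}{\delta\,\sigma'(b_*)}.$$
This also extends smoothly, with $\chi(0,a)=a$.

**The network.** Use this construction in layer $l$ with $K_l=m_l-2$, and mark its quantities with a superscript $l$. Write $x^{(a)}$ for coordinate $a$ of the input. Introduce free coefficients $\theta$. For $2\le\beta\le K_l-2$, set
$$v^1_1=x^{(1)},\qquad v^1_{K_1-\beta}=\sum_{a=2}^d\theta_{1,\beta,a}\,x^{(a)},$$
$$v^l_1=U^{l-1}_{K_{l-1}-1},\qquad v^l_{K_l-\beta}=\sum_{\alpha=2}^{K_{l-1}-2}\theta_{l,\beta,\alpha}\,U^{l-1}_\alpha\quad(l\ge2).$$
All other entries of $v^l$ are zero. There are $Q_1+Q_2$ free coefficients. Define
$$A_1=0,\qquad A_l=\chi\big(\delta,A_{l-1}+\Psi^{l-1}_{K_{l-1}}\big),\qquad\mathcal F(x;\delta,\theta)=A_L+\Psi^L_{K_L}.$$
The function $\mathcal F$ is smooth. For $\delta\ne0$, every pre-activation is an affine function of the outputs of the previous layer. Thus $\mathcal F(\cdot;\delta,\theta)$ is computed by a network of the given architecture.

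**The Jacobian.** Let $R_l=\prod_{i<l}(K_i-1)$. At $\delta=0$ and $\theta=0$, induction with (16) gives $v^l_1=(x^{(1)})^{R_l}$ and $\mathcal F=0$.

Keep $\delta=0$ and vary a single coefficient in layer $l$. In every other layer, $v$ still has the form $(\xi,0,\dots,0)$, so that layer contributes exactly zero. By (16), the partial derivatives of $\mathcal F$ at $\theta=0$ are non-zero multiples of
$$(x^{(1)})^\beta x^{(a)}\quad(l=1),\qquad(x^{(1)})^{\beta R_l+\alpha R_{l-1}}\quad(l\ge2). \tag{17}$$
These monomials are distinct. For $l\ge2$, we have $\alpha R_{l-1}<R_l$, and the exponent lies in $[2R_l,R_{l+1})$. The exponent therefore determines $l$, then $\beta$, then $\alpha$.

**Part (a).** Keep any $n$ of the coefficients and set the others to zero. The corresponding $n$ monomials are linearly independent. Their evaluation determinant is thus a non-zero polynomial in $(x_1,\dots,x_n)$, and it is non-zero for almost every input tuple.

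For such a tuple and any $y$, apply the implicit function theorem to
$$\mathcal F(x_i;\delta,\theta)=\lambda y_i\qquad(i\le n)$$
at $(\delta,\lambda,\theta)=0$. It gives a solution $\theta$ for all sufficiently small $\delta$ and $\lambda$. Choose both non-zero and divide the output layer by $\lambda$. The resulting network interpolates. Direct subtraction gives
$$P-Q_1-Q_2=(2m_1+5d-5)+\sum_{l=2}^L(6m_l+5m_{l-1}-25)+m_L+1\le5d+11\sum_{l=1}^Lm_l .$$

**Part (b).** Choose an affine function of $x$ that takes distinct positive values on the inputs, and use it in place of $x^{(1)}$. Keep $n$ coefficients from the layers $l\ge2$. By Descartes' rule of signs, a non-zero combination of $n$ distinct powers has at most $n-1$ positive roots. The evaluation matrix of the monomials (17) is therefore invertible, and the argument of part (a) applies. ∎

## References

Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

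H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 2019.

E. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 1988.

L. Berrada, A. Zisserman and M. P. Kumar. Training neural networks for and by interpolation. *ICML*, 2020.

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*, 2020.

L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.

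S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

K. Kawaguchi and J. Huang. Gradient descent finds global minima for generalizable deep neural networks of practical sizes. *Allerton Conference*, 2019.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

L. Madden. Interpolation with deep neural networks with non-polynomial activations: Necessary and sufficient numbers of neurons. *arXiv preprint*, 2024.

L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM Journal on Mathematics of Data Science*, 2024.

A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.

A. Montanari and E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735, 2024.

A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. *Annals of Statistics*, 2022.

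S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

A. Paren, L. Berrada, R. P. K. Poudel and M. P. Kumar. A stochastic bundle method for interpolating networks. arXiv:2201.12678, 2022.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 1995.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

R. Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. *SIAM Journal on Mathematics of Data Science*, 2020a.

R. Vershynin. Concentration inequalities for random tensors. *Bernoulli*, 2020b.

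C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. *NeurIPS*, 2019.

J. Zhang, Y. Zhang, M. Hong, R. Sun and Z.-Q. Luo. When expressivity meets trainability: Fewer than $n$ neurons can work. *NeurIPS*, 2021.
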